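\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Efficient Learning of Noisy Fermionic Magic States under Interacting Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

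\begin{abstract}
We show that fermionic states can be learned efficiently after an extensive number of strong interactions, as long as the input is slightly mixed and the interactions are arranged in a fixed number of layers. The input is a product of parity-even states on blocks of boundedly many modes, each with smallest eigenvalue at least $\eta>0$. The layers consist of arbitrary few-mode gates and are separated by arbitrary Gaussian unitaries. Neither the input nor the circuit is known. From single-copy estimates of a reduced density matrix (RDM) of fixed order, a classical algorithm constructs a preparation circuit with trace-distance error $\eps$, in time polynomial in the number of modes, $1/\eta$, and $1/\eps$. If the leading eigenvalue of every block is well separated from the others, it also constructs a circuit for the noiseless output. The method recovers the logarithm of the state and turns it into a parent Hamiltonian whose gap can be bounded without finding the hidden modes. For continuous-time evolution with arbitrary hopping and bounded time-integrated interaction strength, the same inputs are learnable in quasi-polynomial time. We also prove that, for single-copy learners, the exponent of the sample complexity must grow exponentially with the number of layers, and that no polynomial bound holds in continuous time. Exactly pure inputs are covered only when the evolution is free.
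\end{abstract}

\maketitle

\section{Introduction}

Quantum simulators of fermions are built to study interactions. Their output is hardest to predict when every particle has taken part in a strong collision, and this is also when a reconstruction of the state from data is most useful. General tomography cannot supply one, because it needs exponentially many copies~\cite{haah}. One therefore asks which features of a preparation process make its output learnable.

Free evolution of a Fock state is the basic tractable case. The output is Gaussian and can be learned from its covariance matrix~\cite{aaronson,bittel}. Learning stays efficient if logarithmically many non-Gaussian gates are inserted~\cite{mele}. Extensive non-Gaussianity was reached by Heo, Shin, and Oh~\cite{heo}, who learn products of magic blocks with disjoint branches after an unknown number-conserving Gaussian unitary. Their family contains the states used in Fermion Sampling~\cite{oszmaniec}. Amidi, Asadian, and Hamed Moosavian allow general quadratic evolution of such inputs~\cite{amidi}, and Iosue et al.\ treat bosonic Fock inputs~\cite{iosue}. In these three works, all non-Gaussianity is present in the input, and the unknown evolution is free.

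Interacting evolution has mainly been handled through geometry. States prepared by shallow circuits on a lattice can be learned by inverting the circuit in small regions~\cite{huang,landau,kim}. An arbitrary Gaussian unitary removes the geometry, since it spreads each mode over the whole system. Once interactions and Gaussian unitaries alternate, there is in general no mode basis in which the state factorizes, and none in which the circuit is local.

This raises the question of whether learnability can be controlled by the \emph{depth} of the interactions, with free evolution counted as costless. We answer it positively for inputs that carry a small amount of noise. The input is any product of even states on blocks of bounded size, with all block eigenvalues at least $\eta$. For any fixed number of interaction layers, we learn a preparation circuit in time polynomial in the number of modes, $1/\eta$, and the inverse accuracy. The gates need not be weak, random, or geometrically local. The noise rate may be inverse polynomial, so the state may be almost pure. The rate may also be constant, in which case the fidelity with the ideal output can be exponentially small. For depolarized blocks, the learner recovers a circuit for the ideal output in both regimes. In continuous time we obtain a quasi-polynomial algorithm. It covers a thermal Fermi gas evolving under a Hubbard Hamiltonian with any hopping matrix, provided that the product of the on-site coupling and the time is bounded.

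Our approach does not look for the blocks or the gates. Because the input has full rank, the output is a Gibbs state $\rho=e^{-H}$. At fixed depth, $H$ has bounded degree in the Majorana operators, and so does $\rho^z\gamma\rho^{-z}$ for every Majorana operator $\gamma$ and every $z$. Gaussian unitaries preserve degree even though they destroy locality, and this lets us compute $H$ from one RDM. To prepare the state, we sum a positive term over \emph{all} monomials of low degree and obtain a parent Hamiltonian for a purification of $\rho$. The span of these monomials contains the evolved operators of each input block, which forces a gap.

Several ingredients come from earlier work. Efficient Hamiltonian learning from Gibbs states is known for local Hamiltonians with sparse interaction graphs~\cite{bakshi,can,bergamaschi}, and for random dense couplings~\cite{syk,schmidhuber}. Our $H$ is dense and worst case, and its total coupling per mode can grow polynomially with the system size. The closest method is that of Artymowicz, Fawzi, Fawzi, and Scalet~\cite{artymowicz}, building on Ref.~\cite{ffs}. They compress the modular operator to a matrix of moments and prove convergence for commuting Hamiltonians on a known sparse graph. We use the same matrix, with degree in place of support and with an error analysis that tolerates approximate invariance. Shallow circuits with noisy inputs were identified with efficiently preparable Gibbs states in Refs.~\cite{bcl,rajakumar}, where the Hamiltonian is given and local. Parent Hamiltonians for purified Gibbs states appear in Refs.~\cite{cottrell,ckg}. Further tools are credited where they are used.

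Sec.~\ref{sec:setup} states the problem and the results, and Sec.~\ref{sec:overview} explains the algorithm. Secs.~\ref{sec:depth} and~\ref{sec:continuous} treat circuits and continuous time, and Sec.~\ref{sec:lower} gives the lower bounds. Sec.~\ref{sec:discussion} lists what remains open.

\section{Problem setup and main results}\label{sec:setup}

\subsection{Majorana operators and state family}

Consider $m\geq2$ modes with Majorana operators $\gamma_1,\ldots,\gamma_{2m}$, which are Hermitian and satisfy $\{\gamma_i,\gamma_j\}=2\delta_{ij}I$. For $S=\{i_1<\cdots<i_n\}$, define the Hermitian monomial $\gamma_S:=i^{n(n-1)/2}\gamma_{i_1}\cdots\gamma_{i_n}$, of degree $n$. An operator is \emph{even} if it contains only monomials of even degree. Set
\begin{align}
\cP_j:=\operatorname{span}\{\gamma_S:|S|\leq j\},\qquad M:=2m+1,
\end{align}
so that $\dim\cP_j\leq M^j$. The monomials are orthonormal for the normalized trace $\tr:=2^{-m}\Tr$. We write $\|X\|$ for the operator norm and $\|X\|_2:=(\tr X^\dagger X)^{1/2}$. For $X\in\cP_j$,
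\begin{align}
\|X\|_2\leq\|X\|\leq M^{j/2}\|X\|_2.\label{eq:norms}
\end{align}
The symbol $\dist$ denotes distance in operator norm, and logarithms are natural.

Partition the modes into blocks of at most $k$ modes each. Block $b$ is prepared in an even density matrix $\tau_b$ whose eigenvalues are all at least $\eta\in(0,1/2]$. The input and target states are
\begin{align}
\tau:=\prod_b\tau_b,\qquad \rho:=U\tau U^\dagger.\label{eq:target}
\end{align}
A representative block is the depolarized magic state $(1-p)\ket{\psi_4}\bra{\psi_4}+pI/16$, where $\ket{\psi_4}=(\ket{0011}+\ket{1100})/\sqrt2$ and $\eta=p/16$. Thermal states of quadratic Hamiltonians are also included, because their normal-mode transformation can be absorbed into $U$. If the single-particle energies have magnitude at most $B$ and the temperature is $T$, then $\eta=1/(1+e^{B/T})$.

We consider two kinds of evolution. A unitary $F$ is \emph{Gaussian} if $F\gamma_iF^\dagger=\sum_jR_{ji}\gamma_j$ for some $R\in\mathrm O(2m)$. An \emph{interaction layer} is a product of even unitaries on disjoint sets of at most $k$ modes. A circuit has \emph{interaction depth} $d$ if
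\begin{align}
U=F_dV_dF_{d-1}\cdots F_1V_1F_0,\label{eq:circuit}
\end{align}
with Gaussian $F_i$ and interaction layers $V_i$. In \emph{continuous time}, $U$ is generated over a finite interval by a piecewise continuous Hamiltonian
\begin{align}
H_{\rm free}(t)+\sum_\alpha v_\alpha(t),\qquad
g(t):=\max_{\text{modes }j}\ \sum_{\alpha:\,v_\alpha\text{ acts on }j}\|v_\alpha(t)\|.\label{eq:continuous}
\end{align}
Here $H_{\rm free}(t)$ is any quadratic Hamiltonian, and each $v_\alpha(t)$ is even, Hermitian, and acts on at most $k$ modes. We call $\int g(t)\,dt$ the \emph{integrated strength}. Neither the duration nor the norm of $H_{\rm free}$ is restricted.

\subsection{Learning problem and main results}

For $\beta\geq0$, write $\rho_\beta:=\rho^\beta/\Tr\rho^\beta$. We also set
\begin{align}
H:=-\log\rho,\qquad H_0:=H-(\tr H)I=\sum_{S\neq\varnothing}h_S\gamma_S,\qquad \Omega:=m\log(1/\eta).
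\end{align}
The operator $H$ is even and has spectrum in $[0,\Omega]$. Hence $\|H_0\|\leq\Omega$.

\begin{problem}\label{prob}
Fix $\eps,\delta\in(0,1)$ and $\beta\geq1$. The learner receives copies of $\rho$, the values $k$ and $\eta$, and a bound on the interaction depth or integrated strength. With probability at least $1-\delta$, it must return a classical description of a quantum circuit whose output is within trace distance $\eps$ of $\rho_\beta$.
\end{problem}

The case $\beta=1$ is state learning, and larger $\beta$ will be used to remove the noise. The returned circuit acts on qubits through the Jordan--Wigner encoding. It may use and discard ancillas, and it need not have the form~\eqref{eq:circuit}. Classical time is counted in arithmetic operations.

The only data we use are estimates of the \emph{RDM of order $D$}, defined by
\begin{align}
\Gamma_{S,T}:=\Tr(\rho\,\gamma_S\gamma_T),\qquad |S|,|T|\leq D.
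\end{align}
If $\rho$ commutes with particle number, this matrix carries the same information as the particle RDMs of orders up to $D$. Each entry can be estimated on single copies by a Gaussian unitary followed by an occupation measurement.

\begin{theorem}[Constant interaction depth]\label{thm:depth}
Let $\rho$ be as in Eq.~\eqref{eq:target}, with block eigenvalues at least $\eta$ and interaction depth at most $d$. Put $\ell:=(2k-1)^d$. Problem~\ref{prob} can be solved from nonadaptive single-copy estimates of an RDM of order at most $14k^2\ell^3$. The number of copies, the classical time, and the size of the returned circuit are at most
\begin{align}
(m/\eta)^{O(k^2\ell^3)}(\beta/\eps)^{O(1)}\log(2/\delta).
\end{align}
The algorithm also returns $H_0$ to operator-norm error $\eps$.
\end{theorem}

For fixed $k$ and $d$ the cost is polynomial, although the circuit can contain linearly many non-Gaussian gates. The next result allows interactions and hopping to act simultaneously.

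\begin{theorem}[Continuous time]\label{thm:continuous}
Fix $k$ and $\lambda>0$. Let $\rho$ be as in Eq.~\eqref{eq:target}, with block eigenvalues at least $\eta$ and integrated strength at most $\lambda$. Put $L:=\log(m\beta/(\eta\eps))$. Problem~\ref{prob} can be solved from nonadaptive single-copy estimates of an RDM of order $O_{k,\lambda}(L^6)$. The number of copies, the classical time, and the circuit size are at most $\exp(O_{k,\lambda}(L^7))\log(2/\delta)$. The algorithm also returns $H_0$ to operator-norm error $\eps$.
\end{theorem}

We have not optimized the exponents. Two consequences concern pure states.

\begin{corollary}[Removing the input noise]\label{cor:denoise}
In either setting, suppose that the largest eigenvalue of each $\tau_b$ is at least $1+\chi$ times the second largest, for a known $\chi\in(0,1]$. Let $\ket{\omega_b}$ be the leading eigenvector. From copies of $\rho$, one can learn a circuit preparing $U\bigotimes_b\ket{\omega_b}$ to trace distance $\eps$, at the cost stated above with $\beta=O(\chi^{-1}\log(2^km/\eps))$.
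\end{corollary}

\begin{corollary}[Free evolution needs no noise]\label{cor:free}
If $U$ is Gaussian, the even block states $\tau_b$ on at most $k$ modes may be arbitrary, and in particular pure. A circuit preparing $\rho$ to trace distance $\eps$ can then be learned at cost $(m/\eps)^{O(k^3)}\log(2/\delta)$.
\end{corollary}

Cor.~\ref{cor:free} allows overlapping branches and pairing terms. It does not contain the results of Ref.~\cite{heo}, whose blocks have bounded particle number but may occupy many modes.

Finally, some growth of the cost cannot be avoided. A \emph{single-copy learner} measures each copy separately, with an arbitrary measurement that may depend on earlier outcomes. It keeps no quantum memory between copies, and its classical computation is unlimited.

\begin{theorem}[Necessity of high-order correlations]\label{thm:lower}
Let $k\geq2$, $\eta=1/4$, $\beta=1$, and $\delta=1/3$.
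\begin{enumerate}
\item[(a)] Let $\ell=(2k-1)^d$ and $m\geq2\ell$. RDMs of order below $\ell$ do not determine all states of interaction depth $d$. For $\eps<1/8$, every single-copy learner for this family needs at least $\frac13(m/(e\ell))^{\ell}$ copies.
\item[(b)] For every $\lambda>0$, no single-copy learner for integrated strength at most $\lambda$ uses a number of copies polynomial in $m$ and $1/\eps$.
\end{enumerate}
\end{theorem}

\section{Algorithm overview}\label{sec:overview}

We first describe the method with exact RDMs.

\subsection{A guiding one-gate example}

Start from $\tau\propto I+a\gamma_{\{1,2\}}$ with $0<a<1$. One quartic gate can turn this state into $\rho\propto I+aP$, where $P$ is a monomial of degree four containing $\gamma_1$. The covariance matrix of $\rho$ vanishes. On the two Hermitian operators $\gamma_1$ and $iP\gamma_1$, however, the RDM is
\begin{align}
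\Gamma=\begin{pmatrix}1&-ia\\ ia&1\end{pmatrix},\qquad
-\log(\Gamma^{-1}\Gamma^{\mathsf T})=2\operatorname{artanh}(a)\begin{pmatrix}0&-i\\ i&0\end{pmatrix}.
\end{align}
The first column of the second matrix represents $-2\operatorname{artanh}(a)P\gamma_1$. This is exactly $[H,\gamma_1]$, since $H_0=-\operatorname{artanh}(a)P$.

The reason is the following identity for the \emph{modular operator} $\Delta(Y):=\rho Y\rho^{-1}$:
\begin{align}
\Tr[\rho X^\dagger\Delta(Y)]=\Tr[\rho YX^\dagger].
\end{align}
It shows that $\Gamma^{-1}\Gamma^{\mathsf T}$ acts as $\Delta$ on every $\Delta$-invariant subspace of $\cP_D$. The learner does not have to know the subspace. Since $-\log\Delta=[H,\cdot\,]$, a matrix logarithm then gives commutators with $H$.

This also shows where noise enters. For a pure state, $\Gamma$ is singular once $D$ is large enough. Its kernel yields many Hamiltonians that annihilate the state, but does not single out one that is unitarily equivalent to a sum of block terms. A full-rank input does single one out.

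\subsection{Reconstruction in general}

\begin{enumerate}
\setcounter{enumi}{-1}
\item \textbf{Invariant spaces.} Operators supported on a few input blocks, after evolution by $U$, span a $\Delta$-invariant space. At fixed depth this space lies between two spaces of bounded degree.
\item \textbf{Compute the energy matrix.} A regularized matrix logarithm of the RDM gives
\begin{align}
W_{S,T}:=\Tr\bigl(\rho\,\gamma_S[H,\gamma_T]\bigr)
\end{align}
for all small sets $S$ and $T$.
\item \textbf{Recover the Hamiltonian.} Each coefficient $h_S$ is a known linear combination of entries of $W$.
\item \textbf{Construct the circuit.} From $H_0$, build a gapped parent Hamiltonian for a purification of $\rho_{\beta'}$, for each $\beta'\in[0,\beta]$. Follow its ground state, starting from maximally entangled pairs at $\beta'=0$.
\end{enumerate}
In continuous time, the degree bounds hold only up to exponentially small tails. Step~2 then needs an extrapolation, while the other steps are unchanged.

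\section{Learning at constant interaction depth}\label{sec:depth}

The statements in Secs.~\ref{sec:energy} and~\ref{sec:coeff} hold for every $U$ of either kind and will be used again in Sec.~\ref{sec:continuous}.

\subsection{The energy matrix from estimated RDMs}\label{sec:energy}

Define
\begin{align}
\cE_s:=U\operatorname{span}\{\gamma_S:S\text{ meets at most }s\text{ input blocks}\}\,U^\dagger.
\end{align}

\begin{lemma}[Invariant spaces]\label{lem:invariant}
We have $U\cP_sU^\dagger\subseteq\cE_s\subseteq U\cP_{2ks}U^\dagger$. The space $\cE_s$ is spanned by eigenvectors of $\Delta$ with eigenvalues in $[\eta^s,\eta^{-s}]$.
\end{lemma}

\begin{proof}
The inclusions follow by counting indices. Let $X$ belong to the algebra of at most $s$ blocks, and let $\tau'$ be the product of their states. The other block states are even and commute with $X$, so $\tau X\tau^{-1}=\tau'X\tau'^{-1}$. The eigenvalues of $\tau'$ lie in $[\eta^s,1]$, and its spectral projectors $\Pi_a$ lie in the same algebra as $X$. Thus $X=\sum_{a,a'}\Pi_aX\Pi_{a'}$ is a sum of eigenvectors of the required kind. Conjugate by $U$.
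\end{proof}

Suppose $\widetilde\Gamma$ is Hermitian and $\|\widetilde\Gamma-\Gamma\|\leq\xi$. To obtain such a matrix, estimate each even monomial of degree at most $2D$ to accuracy $\xi/M^D$; odd monomials have zero expectation. By Hoeffding's inequality, this succeeds with probability $1-\delta$ using
\begin{align}
O\bigl(M^{4D}\xi^{-2}\log(2M^{2D}/\delta)\bigr)\label{eq:copies}
\end{align}
copies. We condition on this event from now on. For a cutoff $\Lambda\geq1$, compute
\begin{align}
G:=\widetilde\Gamma+2\xi I,\qquad
\widetilde W:=-G^{1/2}f_\Lambda\bigl(G^{-1/2}G^{\mathsf T}G^{-1/2}\bigr)G^{1/2},\qquad
f_\Lambda(z):=\log\frac{1+\Lambda z}{\Lambda+z}.\label{eq:estimator}
\end{align}
To state the error, we use the resolvents $\cR_\kappa:=\kappa(\kappa+\Delta)^{-1}$ for $\kappa>0$, and the norm
\begin{align}
\|X\|_*^2:=\max\{\Tr(\rho X^\dagger X),\ \Tr(\rho XX^\dagger),\ \|X\|_2^2\}\leq\|X\|^2.
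\end{align}
In an eigenbasis of $\rho$, the maps $\cR_\kappa$ and $1-\cR_\kappa$ multiply each matrix entry by a number in $[0,1]$. They are therefore contractions for $\|\cdot\|_*$ and $\|\cdot\|_2$. By Lem.~\ref{lem:invariant}, they preserve every $\cE_s$.

\begin{proposition}[Accuracy of the energy matrix]\label{prop:energy}
Let $j\leq D$ and $\zeta_1,\zeta_2\in[0,1]$. Suppose that every $X\in\cP_j$ with $\|X\|\leq1$ satisfies the following two conditions.
\begin{enumerate}
\item[(i)] $\dist(X,\cE_s)\leq\zeta_1$.
\item[(ii)] For every $\kappa>0$ there is $Y\in\cP_D$ with $\|Y-\cR_\kappa X\|_*\leq\zeta_2$.
\end{enumerate}
Then, for all $|S|,|T|\leq j$,
\begin{align}
|\widetilde W_{S,T}-W_{S,T}|\leq4\left[\frac{\eta^{-s}}{\Lambda}+\Omega\zeta_1^2+4\Lambda^2(\zeta_2^2+12\xi)\right].\label{eq:energy-error}
\end{align}
\end{proposition}

The proof is in App.~\ref{app:energy}. It needs no lower bound on the spectrum of $\Gamma$.

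\subsection{From the energy matrix to a circuit}\label{sec:coeff}

The entries of $W$ are expectations in $\rho$, whereas $h_S$ is a trace. We pass from one to the other with a noise channel. Define the commuting maps
\begin{align}
\cD_i(X):=\tfrac12(X-\gamma_iX\gamma_i),\qquad
\cN_z:=\prod_{i=1}^{2m}\bigl[1-(1-z)\cD_i\bigr].
\end{align}
For $z\in[0,1]$, the channel $\cN_z$ applies each $\gamma_i$ independently with probability $(1-z)/2$, so it contracts the operator norm. For even $|S|$, the map $\cD_i$ fixes $\gamma_S$ if $i\in S$ and annihilates it otherwise. Hence
\begin{align}
\cN_z(\gamma_S)=z^{|S|}\gamma_S\quad(|S|\text{ even}),\qquad \cN_0(X)=(\tr X)I\quad(X\text{ even}).\label{eq:noise}
\end{align}
For a nonempty set $S$ of even size, choose $i\in S$ and define the polynomial
\begin{align}
P_S(y):=\Tr\bigl[\rho\,\cN_{1-y}\bigl(\gamma_S\cD_i(H_0)\bigr)\bigr]=\sum_nP_{S,n}y^n.\label{eq:PS}
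\end{align}

\begin{lemma}[Coefficient extraction]\label{lem:extract}
We have $P_S(1)=h_S$. Suppose the entries of $W$ indexed by sets of size at most $|S|+J+1$ are known to accuracy $\eps_W$. Then one can compute, in time $M^{O(J+1)}$, numbers $\widetilde P_{S,n}$ with
$\sum_{n\leq J}|\widetilde P_{S,n}-P_{S,n}|\leq M^J\eps_W$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:noise}, $P_S(1)=\tr[\gamma_S\cD_i(H_0)]=h_S$. Expanding $\cN_{1-y}$ gives
\begin{align}
P_{S,n}=(-1)^n\sum_{|T|=n}2^{-n}\sum_{R\subseteq T}(-1)^{|R|}\Tr\bigl[\rho\,\gamma_R\gamma_S\cD_i(H_0)\gamma_R\bigr].
\end{align}
Moreover,
\begin{align}
2\cD_i(H_0)\gamma_R=[H,\gamma_R]-\gamma_i[H,\gamma_i\gamma_R].
\end{align}
Each trace is thus the average of two entries of $W$, up to known phases, with index sets of size at most $|S|+n+1$. Each $T$ contributes an error of at most $\eps_W$, and there are at most $M^J$ sets with $|T|\leq J$.
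\end{proof}

Knowing a Hamiltonian does not in general allow one to prepare its Gibbs state. In our setting it does, even though $U$ remains unknown.

\begin{proposition}[Preparation from the Hamiltonian]\label{prop:prepare}
There is an absolute constant $C_0\geq1$ with the following property. Let $\beta\geq1$, $\Theta:=\beta\Omega$, and $r\geq2k$. Suppose that
\begin{align}
\dist(UXU^\dagger,\cP_r)\leq\frac{\|X\|}{20\,\Theta\sqrt{2^{k+1}m}}\qquad\text{for all }X\in\cP_{2k}.\label{eq:prep-assumption}
\end{align}
Given a Hermitian $\widetilde H\in\cP_q$ with
\begin{align}
\|\widetilde H-H_0\|\leq\nu:=\left(\frac{\eps}{M^r\Theta}\right)^{C_0},\label{eq:nu}
\end{align}
one can write down, in time $\operatorname{poly}(M^{q+r},\Theta,1/\eps)$, a circuit whose output is within trace distance $\eps$ of $\rho_\beta$.
\end{proposition}

The construction is given in App.~\ref{app:prepare}.

\subsection{Completion of the learning guarantee}

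\begin{proof}[Proof of Thm.~\ref{thm:depth}]
Conjugation by a Gaussian unitary preserves each $\cP_j$. An interaction layer, or its inverse, maps $\gamma_i$ to an odd operator on at most $k$ modes, which has degree at most $2k-1$. Therefore
\begin{align}
U\cP_jU^\dagger\subseteq\cP_{\ell j},\qquad U^\dagger\cP_jU\subseteq\cP_{\ell j}.\label{eq:spread}
\end{align}
Set
\begin{align}
q=r:=2k\ell,\qquad J:=2q,\qquad j:=3q+1,\qquad s:=\ell j,\qquad D:=2k\ell s\leq14k^2\ell^3.
\end{align}
Since $\log\tau\in\cP_{2k}$, we have $H_0\in\cP_q$. Condition~\eqref{eq:prep-assumption} holds with zero error. Define $\nu$ by Eq.~\eqref{eq:nu}, and put $\eps_W:=\nu M^{-3q}$.

By Eq.~\eqref{eq:spread} and Lem.~\ref{lem:invariant}, $\cP_j\subseteq\cE_s\subseteq\cP_D$. Since $\cR_\kappa$ preserves $\cE_s$, Prop.~\ref{prop:energy} applies with $\zeta_1=\zeta_2=0$. The choices
\begin{align}
\Lambda:=8\eta^{-s}/\eps_W,\qquad \xi:=\eps_W/(384\Lambda^2)
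\end{align}
make the right-hand side of Eq.~\eqref{eq:energy-error} equal to $\eps_W$.

For $|S|\leq q$, the polynomial $P_S$ has degree at most $J$, so $h_S=\sum_{n\leq J}P_{S,n}$. Let $\widetilde h_S:=\operatorname{Re}\sum_{n\leq J}\widetilde P_{S,n}$, and let $\widetilde H:=\sum_S\widetilde h_S\gamma_S$, summed over nonempty $S$ of even size at most $q$. Lem.~\ref{lem:extract} gives $\|\widetilde H-H_0\|\leq M^{q+J}\eps_W=\nu\leq\eps$. Prop.~\ref{prop:prepare} now supplies the circuit.

All matrices have dimension at most $M^D$, and $1/\xi\leq(m/\eta)^{O(D)}(\beta/\eps)^{O(1)}$. The resource bounds follow from Eq.~\eqref{eq:copies} and Prop.~\ref{prop:prepare}.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:denoise}]
The vector $U\bigotimes_b\ket{\omega_b}$ is an eigenvector of $\rho_\beta$. The weight of $\rho_\beta$ on its orthogonal complement is at most $m2^k(1+\chi)^{-\beta}\leq m2^ke^{-\chi\beta/2}$. This is $\eps/2$ for $\beta=2\chi^{-1}\log(2^{k+1}m/\eps)$. Apply Thm.~\ref{thm:depth} or Thm.~\ref{thm:continuous} with accuracy $\eps/2$.
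\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:free}]
Put $p:=\eps/(2m)$. The state $\cN_{1-p}(\rho)$ is within trace distance $mp=\eps/2$ of $\rho$, and its moments are those of $\rho$ multiplied by $(1-p)^{|S|}$. Gaussian conjugation preserves the span of the monomials of each degree. By Eq.~\eqref{eq:noise}, therefore, $\cN_{1-p}(\rho)=U\prod_b\cN_{1-p}(\tau_b)U^\dagger$. Summing over the monomials of block $b$,
\begin{align}
\cN_{1-p}(\tau_b)\geq(p/2)^{2k}\sum_R\gamma_R\tau_b\gamma_R\geq(p/2)^{2k}I.
\end{align}
Apply Thm.~\ref{thm:depth} to this state with $d=0$, $\eta=(p/2)^{2k}$, and accuracy $\eps/2$.
\end{proof}

\section{Learning under continuous-time evolution}\label{sec:continuous}

Continuous evolution creates terms of every degree. We first replace Eq.~\eqref{eq:spread} by an approximate statement. For spin systems, bounds of this type are due to Kuwahara~\cite{kuwahara}.

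\begin{lemma}[Approximate degree growth]\label{lem:growth}
If $U$ has integrated strength at most $\lambda$, there is an integer $\ell\geq1$, depending only on $k$ and $\lambda$, such that for all $X\in\cP_j$ and all integers $u\geq1$,
\begin{align}
\dist(UXU^\dagger,\cP_{\ell(j+u)})\leq e^{-u}\|X\|,\qquad
\dist(U^\dagger XU,\cP_{\ell(j+u)})\leq e^{-u}\|X\|.
\end{align}
\end{lemma}

Thus $H_0$ is close to \emph{some} operator of low degree. This does not imply that it is close to the truncation of its own monomial expansion. For the same reason, we cannot simply truncate the series $P_S(1)=\sum_nP_{S,n}$. Both sums must be reweighted, which we do by the interpolation method of Barvinok~\cite{barvinok}.

\begin{lemma}[Extrapolation]\label{lem:extrapolate}
For every $a>0$ there is a constant $C_a$, and for every $J$ there are efficiently computable weights $w^{(J)}_0,\ldots,w^{(J)}_J\in[0,1]$, such that every matrix-valued polynomial $f(y)=\sum_nf_ny^n$ of degree at most $j$ satisfies
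\begin{align}
\Bigl\|f(1)-\sum_{n\leq J}w^{(J)}_nf_n\Bigr\|\leq C_a\,e^{aj-J/C_a}\max_{y\in[0,1]}\|f(y)\|.
\end{align}
\end{lemma}

Both lemmas are proved in App.~\ref{app:continuous}.

\begin{proof}[Proof of Thm.~\ref{thm:continuous}]
All constants depend only on $k$ and $\lambda$, and $\ell$ is the integer of Lem.~\ref{lem:growth}. We fix the parameters in order, starting from the last step of the algorithm.

\emph{Accuracy needed for preparation.} By Lem.~\ref{lem:growth}, condition~\eqref{eq:prep-assumption} holds for some $r=O(L)$. The accuracy required by Eq.~\eqref{eq:nu} is then $\nu=e^{-O(L^2)}$.

\emph{Recovering the Hamiltonian.} Since $U^\dagger H_0U\in\cP_{2k}$, for every $u\geq1$ there is an element of $\cP_{\ell(2k+u)}$ within $\Omega e^{-u}$ of $H_0$. Taking its even part does not increase the error. Successive differences, starting from zero, give
\begin{align}
H_0=\sum_{u\geq1}H^{(u)},\qquad H^{(u)}\in\cP_{\ell(2k+u)}\text{ even},\qquad \|H^{(u)}\|\leq4\Omega e^{-u}.
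\end{align}
We use Lem.~\ref{lem:extrapolate} twice, with $a=1/(2\ell)$. First take $f(y)=\cN_y(H^{(u)})$. This polynomial has degree at most $\ell(2k+u)$ and is bounded by $\|H^{(u)}\|$ on $[0,1]$. The errors carry a factor $e^{k+u/2}e^{-u}$, so they can be summed over $u$:
\begin{align}
\Bigl\|H_0-\sum_{0<|S|\leq q}w^{(q)}_{|S|}h_S\gamma_S\Bigr\|\leq C\Omega e^{-q/C}.
\end{align}
Next take $f$ to be the polynomial in Eq.~\eqref{eq:PS} with $H^{(u)}$ in place of $H_0$. It has degree at most $|S|+\ell(2k+u)$ and obeys the same bound on $[0,1]$. Summing over $u$, we find for $|S|\leq q$ that
\begin{align}
\Bigl|h_S-\sum_{n\leq J}w^{(J)}_nP_{S,n}\Bigr|\leq C\Omega e^{q-J/C}.
\end{align}
With the estimates of Lem.~\ref{lem:extract}, define
\begin{align}
\widetilde H:=\sum_{\substack{0<|S|\leq q\\ |S|\text{ even}}}w^{(q)}_{|S|}\operatorname{Re}\Bigl(\sum_{n\leq J}w^{(J)}_n\widetilde P_{S,n}\Bigr)\gamma_S.
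\end{align}
Then
\begin{align}
\|\widetilde H-H_0\|\leq C\Omega e^{-q/C}+C\Omega M^qe^{q-J/C}+M^{q+J}\eps_W.
\end{align}
Each term is at most $\nu/3$ for successive choices $q=O(L^2)$, $J=O(L^3)$, and $\eps_W=e^{-O(L^4)}$.

\emph{Recovering the energy matrix.} It remains to apply Prop.~\ref{prop:energy} with $j:=q+J+1=O(L^3)$. Let $X\in\cP_j$ with $\|X\|\leq1$. Lems.~\ref{lem:invariant} and~\ref{lem:growth} give
\begin{align}
\dist(X,\cE_{\ell(j+u)})\leq e^{-u}\qquad(u\geq1).\label{eq:near-invariant}
\end{align}
Hence condition~(i) holds with $\Omega\zeta_1^2\leq\eps_W/16$ for some $s=O(L^4)$. Put
\begin{align}
\Lambda:=16\eta^{-s}/\eps_W=e^{O(L^5)},\qquad \zeta_2^2=12\xi:=\eps_W/(64\Lambda^2).
\end{align}
To verify condition~(ii), use Eq.~\eqref{eq:near-invariant} again to find $X'\in\cE_{s'}$ with $\|X-X'\|\leq\zeta_2/2$ and $s'=O(L^5)$. Then $\|\cR_\kappa X-\cR_\kappa X'\|_*\leq\zeta_2/2$. The operator $U^\dagger(\cR_\kappa X')U$ lies in $\cP_{2ks'}$, and its $2$-norm is at most $2$. By Eq.~\eqref{eq:norms}, its operator norm is at most $2M^{ks'}=e^{O(L^6)}$. Lem.~\ref{lem:growth} therefore places $\cR_\kappa X'$ within $\zeta_2/2$ of $\cP_D$, for some $D=O(L^6)$ that is independent of $X$ and $\kappa$. This proves~(ii).

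Eq.~\eqref{eq:energy-error} now gives entrywise error at most $\eps_W$. Thus $\|\widetilde H-H_0\|\leq\nu$, and Prop.~\ref{prop:prepare} supplies the circuit. Apart from the factor $\log(2/\delta)$, every cost is polynomial in $M^D/\xi=e^{O(L^7)}$.
\end{proof}

\section{Necessity of high-order correlations}\label{sec:lower}

The hard instances hide a signal in one monomial of high degree. We use the following lemma, proved in App.~\ref{app:lower}. It follows the method of Chen, Cotler, Huang, and Li~\cite{cchl}, which was applied to fermionic shadow tomography in Ref.~\cite{king}.

\begin{lemma}[Hidden monomials]\label{lem:hidden}
Let $\mathcal S$ be a family of index sets of size $2r\geq2$. Let $\rho_*\geq2^{-m-1}I$ be a state, and let $0<\theta\leq1$. Suppose a single-copy learner achieves error $\eps<\theta/8$, with probability at least $2/3$, on $\rho_*$ and on all states $\rho_*\pm2^{-m-1}\theta\gamma_S$ with $S\in\mathcal S$. Then it uses at least $\frac13|\mathcal S|(r/(em))^r$ copies.
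\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Both parts start from $\tau=2^{-m}(I+\frac12\gamma_{\{1,2\}})$. This is a product of single-mode states with eigenvalues at least $1/4$.

(a) Suppose the current state is $2^{-m}(I\pm\frac12\gamma_S)$. A Gaussian permutation moves the indices of $S$ into $|S|$ disjoint groups of $k$ modes. On each group apply $e^{i\pi P/4}$, where $P$ is the monomial containing all $2k$ indices of the group. This gate maps each Majorana operator $\gamma_i$ of the group to $iP\gamma_i$, so the layer multiplies $|S|$ by $2k-1$. The last layer uses $2k\ell/(2k-1)\leq m$ modes. After $d$ layers and a signed permutation, we can reach every state $2^{-m}(I\pm\frac12\gamma_S)$ with $|S|=2\ell$.

These states share all RDMs of order below $\ell$ with $2^{-m}I$, which also belongs to the family. The copy bound follows from Lem.~\ref{lem:hidden} with $\theta=1$, $r=\ell$, and $|\mathcal S|=\binom{2m}{2\ell}\geq(m/\ell)^{2\ell}$.

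(b) We first show that small rotations of any degree are cheap; explicit identities of this kind appear in Ref.~\cite{clinton}. The claim is that for every $r\geq2$ and $\lambda>0$ there is $\phi_0>0$, independent of $m>r$, such that $e^{i\phi\gamma_T}$ has integrated strength at most $\lambda$ whenever $|T|=2r$ and $|\phi|\leq\phi_0$.

For $r=2$, a signed permutation of determinant one moves $T$ onto two modes at no cost. For $r>2$, write $\gamma_T=\pm iPQ$, where $P$ and $Q$ are monomials of degrees $2r-2$ and $4$ that share one index. They anticommute, so $P$, $Q$, and $\gamma_T$ generate a copy of $\mathrm{SU}(2)$. By induction, choose $\alpha\in(0,\pi/4)$ such that rotations about $P$ or $Q$ by angles up to $\alpha$ cost at most $\lambda/5$. The map
\begin{align}
(x,y,z)\longmapsto e^{ixP}e^{iyQ}e^{i\alpha P}e^{izQ}e^{-i\alpha P}
\end{align}
sends the origin to the identity. Its derivative there has generators $P$, $Q$, and $\cos(2\alpha)Q\pm\sin(2\alpha)\gamma_T$, which are linearly independent. By the inverse function theorem, the image of $[-\alpha,\alpha]^3$ contains a neighborhood of the identity. This proves the claim.

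Fix $r$ and an allowed angle $\phi\in(0,\pi/4)$. For $T'\subseteq\{3,\ldots,2m\}$ of size $2r-1$, conjugate $\tau$ by $e^{\pm i\phi\gamma_{\{1\}\cup T'}}$. The two resulting states are
\begin{align}
\rho_*\pm2^{-m-1}\sin(2\phi)\,\gamma_{\{2\}\cup T'},\qquad
\rho_*:=2^{-m}\bigl(I+\tfrac12\cos(2\phi)\gamma_{\{1,2\}}\bigr).
\end{align}
The state $\rho_*$ is itself an allowed input. At the fixed accuracy $\eps=\sin(2\phi)/9$, Lem.~\ref{lem:hidden} requires $\frac13\binom{2m-2}{2r-1}(r/(em))^r$ copies, which grows as $m^{r-1}$. Since $r$ is arbitrary, no polynomial in $m$ and $1/\eps$ suffices.
\end{proof}

\section{Discussion}\label{sec:discussion}

For full-rank input blocks of bounded size, a fixed interaction depth is enough for efficient learning, whatever the gates and the free evolution between them. Single-copy learners need $m^{2^{\Theta(d)}}$ copies for fixed $k\geq2$, fixed small $\eta$ and $\eps$, and large $m$. The noise is useful to the learner: it selects a Hamiltonian from which both the noisy and, for well-separated leading eigenvalues, the ideal state can be prepared.

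The main case we leave open is that of exactly pure inputs under interacting evolution. Our bounds diverge as $\eta\to0$. The learner cannot add the missing noise at the output, as in Cor.~\ref{cor:free}, because $\cN_z$ does not commute with interactions. Through the dual-rail encoding, the pure case contains worst-case shallow qubit circuits with all-to-all connectivity, to which the lattice methods of Refs.~\cite{landau,kim} do not apply.

Other questions concern the model and the cost. We assume that the evolution is unitary, and noise of constant rate between the layers is not covered. The returned circuit has polynomial size in Thm.~\ref{thm:depth}, but not constant interaction depth. There is also a gap between the necessary RDM order $\ell$ and the order $O(k^2\ell^3)$ that we use. Finally, Thm.~\ref{thm:lower} does not restrict joint measurements on several copies, which might give a faster algorithm in continuous time.

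\appendix

\section{Stability of the energy matrix}\label{app:energy}

We write the logarithm as an integral of least-squares problems, following Pusz and Woronowicz~\cite{pusz} and Kosaki~\cite{kosaki}. The effect of restricting to low degree can then be bounded by exhibiting one good trial operator.

\begin{proof}[Proof of Prop.~\ref{prop:energy}]
Fix $X\in\cP_j$ with $\|X\|\leq1$ and coefficient vector $x$. Let $p_a$ be the eigenvalues of $\rho$, let $X_{ab}$ be the entries of $X$ in an eigenbasis, and put $z_{ab}:=p_a/p_b$. Then
\begin{align}
x^\dagger Wx=\Tr(\rho X^\dagger[H,X])=-\sum_{a,b}p_b|X_{ab}|^2\log z_{ab}.\label{eq:W-spectral}
\end{align}

\emph{The exact problem.} For any operator $Y$, define
\begin{align}
Q_\kappa(Y):=\Tr[\rho(X-Y)^\dagger(X-Y)]+\kappa^{-1}\Tr[\rho YY^\dagger].
\end{align}
Minimizing entry by entry shows that the minimizer is $\cR_\kappa X$, with value
\begin{align}
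Q^{\min}_\kappa=\sum_{a,b}p_b|X_{ab}|^2\frac{z_{ab}}{\kappa+z_{ab}}.
\end{align}
Because $Q_\kappa$ is quadratic,
\begin{align}
Q_\kappa(Y)\leq Q^{\min}_\kappa+(1+\kappa^{-1})\|Y-\cR_\kappa X\|_*^2.\label{eq:quadratic}
\end{align}

\emph{The estimated problem.} For $Y\in\cP_D$ with coefficient vector $y$, we have $Q_\kappa(Y)=(x-y)^\dagger\Gamma(x-y)+\kappa^{-1}y^\dagger\Gamma^{\mathsf T}y$. Let $\widetilde Q_\kappa$ be the same expression with $G$ in place of $\Gamma$. Put $Z:=G^{-1/2}G^{\mathsf T}G^{-1/2}$. The substitution $y\mapsto G^{1/2}y$ shows that the minimum of $\widetilde Q_\kappa$ over $\cP_D$ is
\begin{align}
\widetilde Q^{\min}_\kappa=x^\dagger G^{1/2}\frac{Z}{\kappa+Z}G^{1/2}x.
\end{align}
We have $\Gamma\leq G\leq\Gamma+3\xi I$, and the same holds for the transposes. The first inequality gives $\widetilde Q^{\min}_\kappa\geq Q^{\min}_\kappa$. For an upper bound, insert the operator $Y$ of condition~(ii). It satisfies $\|Y\|_2\leq2$ and $\|X-Y\|_2\leq2$. With Eq.~\eqref{eq:quadratic}, we obtain for all $\kappa\geq1/\Lambda$
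\begin{align}
0\leq\widetilde Q^{\min}_\kappa-Q^{\min}_\kappa\leq2\Lambda(\zeta_2^2+12\xi).\label{eq:sandwich}
\end{align}

\emph{Integration.} A direct calculation gives
\begin{align}
f_\Lambda(z)=\int_{1/\Lambda}^{\Lambda}\left(\frac{z}{\kappa+z}-\frac12\right)\frac{d\kappa}{\kappa}.
\end{align}
Consequently,
\begin{align}
-x^\dagger\widetilde Wx-\sum_{a,b}p_b|X_{ab}|^2f_\Lambda(z_{ab})
=\int_{1/\Lambda}^{\Lambda}\Bigl[\widetilde Q^{\min}_\kappa-Q^{\min}_\kappa-\tfrac12x^\dagger(G-\Gamma)x\Bigr]\frac{d\kappa}{\kappa}.
\end{align}
The integrand is a difference of two nonnegative numbers, each bounded by the right-hand side of Eq.~\eqref{eq:sandwich}. The measure has total mass $2\log\Lambda\leq2\Lambda$. The integral therefore has magnitude at most $4\Lambda^2(\zeta_2^2+12\xi)$.

\emph{Removing the cutoff.} The value $f_\Lambda(z)$ lies between $0$ and $\log z$, and
\begin{align}
|f_\Lambda(z)-\log z|=\left|\log\frac{1+1/(\Lambda z)}{1+z/\Lambda}\right|\leq\frac{\max\{z,1/z\}}{\Lambda}.
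\end{align}
Replacing $f_\Lambda$ by $\log$ on the entries with $z_{ab}\in[\eta^s,\eta^{-s}]$ thus costs at most $\eta^{-s}/\Lambda$. By Lem.~\ref{lem:invariant}, every element of $\cE_s$ vanishes on the other entries. Condition~(i) then bounds their total weight $\sum p_b|X_{ab}|^2$ by $\zeta_1^2$. Since $|\log z_{ab}|\leq\Omega$, they cost at most $\Omega\zeta_1^2$.

Comparing with Eq.~\eqref{eq:W-spectral}, we conclude that $|x^\dagger(\widetilde W-W)x|$ is at most the bracket in Eq.~\eqref{eq:energy-error}. Finally, let $x_c$ be the coefficient vector of $(\gamma_S+c\gamma_T)/2$. Every matrix $E$ satisfies $E_{S,T}=\sum_{c\in\{\pm1,\pm i\}}\bar c\,x_c^\dagger Ex_c$, which accounts for the factor $4$.
\end{proof}

\section{Construction of the preparation circuit}\label{app:prepare}

In this appendix, an operator $X$ is viewed as a vector on $2m$ qubits with norm $\|X\|_\HS:=(\Tr X^\dagger X)^{1/2}$. Left and right multiplication by $A$ act as $A\otimes I$ and $I\otimes A^{\mathsf T}$. For $\beta'\in[0,\beta]$, the operator $\sigma_{\beta'}:=\rho_{\beta'}^{1/2}$ is a unit vector whose first register is in the state $\rho_{\beta'}$. The vector $\sigma_0$ consists of $m$ maximally entangled pairs. Note that $\Theta=\beta\Omega\geq1$.

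\subsection{A parent Hamiltonian}

Fix $\beta'\in[0,\beta]$ and write $\sigma=\sigma_{\beta'}$, with eigenvalues $\varsigma_a$. For an operator $A$, define $A_+$ in the eigenbasis of $\sigma$ by
\begin{align}
(A_+)_{aa'}:=\frac{\varsigma_a}{\varsigma_a+\varsigma_{a'}}A_{aa'},
\end{align}
and set
\begin{align}
\cB_A(X):=A_+X+XA_+-XA,\qquad \cM_{\beta'}:=\sum_{|S|\leq r}\cB_{\gamma_S}^\dagger\cB_{\gamma_S}.
\end{align}
Since $A_+\sigma+\sigma A_+=\sigma A$, we have $\cM_{\beta'}\sigma=0$. The map $\cB_A$ is linear in $A$. Since $H$ is even, $\cM_{\beta'}$ preserves the space of even operators.

We can express $A_+$ through real-time evolution. The entry of $A$ with energy difference $\omega\in[-\Omega,\Omega]$ is multiplied by $1/(1+e^{\beta'\omega/2})$. Extend this function by reflection to a $4\Omega$-periodic function. The extension has Lipschitz constant at most $\beta/8$. By Parseval's identity, its Fourier coefficients satisfy $\sum_nn^2|c_n|^2\leq(\Theta/4\pi)^2$, and $|c_0|\leq1$. With $t_n:=\pi n/(2\Omega)$, the Cauchy--Schwarz inequality gives
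\begin{align}
A_+=\sum_{n\in\mathbb Z}c_ne^{it_nH_0}Ae^{-it_nH_0},\qquad
\sum_n|c_n|\leq2\Theta,\qquad \sum_{|n|>N}|c_n|\leq\frac{\Theta}{\sqrt N}.\label{eq:fourier}
\end{align}
In particular, $\|\cB_A\|\leq5\Theta\|A\|$.

\begin{lemma}[Gap]\label{lem:gap}
Assume Eq.~\eqref{eq:prep-assumption}. On even operators orthogonal to $\sigma$, we have $\cM_{\beta'}\geq\mu:=2^{-k-7}/m$.
\end{lemma}

\begin{proof}
We first work in the input frame, where $U=I$ and $\sigma=\prod_b\sigma_b$ with $\sigma_b\propto\tau_b^{\beta'/2}$. Ordered products of block monomials form an orthogonal basis with equal norms. They identify the operator space with the tensor product of the block operator spaces. Let $\Pi_b$ project factor $b$ onto the line through $\sigma_b$. These projectors commute, and their product projects onto $\sigma$. For a unit vector $X\perp\sigma$, therefore,
\begin{align}
\sum_b\|(1-\Pi_b)X\|_\HS^2\geq1.\label{eq:tensorize}
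\end{align}

Let $X$ also be even, and fix $b$. Choose a Jordan--Wigner ordering that puts block $b$ first. Let $\ket u$ be eigenvectors of $\tau_b$ of definite parity. Let $\varsigma_u$ be the corresponding eigenvalues of $\sigma_b$, with $\varsigma_0$ the largest. Write $X=\sum_{u,v}\ket u\bra v\otimes X_{uv}$ and $e_{uv}:=\ket u\bra v\otimes I\in\cP_{2k}$. Then
\begin{align}
\cB_{e_{uv}}(X)=\frac{\varsigma_u\,e_{uv}X-\varsigma_v\,Xe_{uv}}{\varsigma_u+\varsigma_v}.
\end{align}
The diagonal matrix units give
\begin{align}
\sum_u\|\cB_{e_{uu}}X\|_\HS^2=\frac12\sum_{u\neq v}\|X_{uv}\|_\HS^2.
\end{align}
For $u\neq0$, the $(u,0)$ block of $\cB_{e_{u0}}X$ is $(\varsigma_uX_{00}-\varsigma_0X_{uu})/(\varsigma_u+\varsigma_0)$. Since $\varsigma_u\leq\varsigma_0$,
\begin{align}
\|X_{uu}-(\varsigma_u/\varsigma_0)X_{00}\|_\HS\leq2\|\cB_{e_{u0}}X\|_\HS.
\end{align}
Because $X$ is even, $I\otimes X_{00}$ is an even polynomial in the Majorana operators of the other blocks. Hence $\sigma_b\otimes X_{00}/\varsigma_0$ lies in the range of $\Pi_b$, and
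\begin{align}
\|(1-\Pi_b)X\|_\HS^2\leq\|X-\sigma_b\otimes X_{00}/\varsigma_0\|_\HS^2
\leq2\sum_u\|\cB_{e_{uu}}X\|_\HS^2+4\sum_{u\neq0}\|\cB_{e_{u0}}X\|_\HS^2.
\end{align}
Over all blocks, at most $n_*:=2^{k+1}m$ matrix units occur. By Eq.~\eqref{eq:tensorize}, one of them, $e$, satisfies $\|\cB_eX\|_\HS\geq1/(2\sqrt{n_*})$.

Now return to the output frame. Conjugation by $U$ preserves norms and parity. For every even unit vector $X\perp\sigma$, there is thus an operator $A=UeU^\dagger$, with $e\in\cP_{2k}$ and $\|e\|=1$, such that $\|\cB_AX\|_\HS\geq1/(2\sqrt{n_*})$. By Eq.~\eqref{eq:prep-assumption}, choose $A'\in\cP_r$ with $\|A-A'\|\leq1/(20\Theta\sqrt{n_*})$. Then $\|\cB_{A'}X\|_\HS\geq1/(4\sqrt{n_*})$ and $\|A'\|_2\leq2$. Expanding $A'$ in monomials and using Cauchy--Schwarz,
\begin{align}
\frac1{16n_*}\leq\|\cB_{A'}X\|_\HS^2\leq\|A'\|_2^2\sum_{|S|\leq r}\|\cB_{\gamma_S}X\|_\HS^2\leq4\langle X,\cM_{\beta'}X\rangle.
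\end{align}
This is the claim, since $\mu=1/(64n_*)$.
\end{proof}

\subsection{Following the ground state}

We use evolution for random times, as in Boixo, Knill, and Somma~\cite{boixo}.

\begin{proof}[Proof of Prop.~\ref{prop:prepare}]
\emph{The ideal procedure.} Put $K:=\lceil4\Theta^2/\eps\rceil$, $\theta:=\Theta/K$, and $\beta_i:=i\beta/K$. Start from $\sigma_0$. For $i=1,\ldots,K$, apply $e^{-it\cM_{\beta_i}}$ with $t$ drawn uniformly from $[0,2/(\mu\theta)]$.

The derivative of $\sigma_{\beta'}$ is $-\frac12(H-\Tr\rho_{\beta'}H)\sigma_{\beta'}$, whose norm is at most $\Omega$. Hence $\sigma_{\beta_{i-1}}=\alpha\sigma_{\beta_i}+v$, where $v$ is even, orthogonal to $\sigma_{\beta_i}$, and has norm at most $\theta$. The evolution fixes $\sigma_{\beta_i}$. By Lem.~\ref{lem:gap},
\begin{align}
\bigl\|\mathbb E_t\,e^{-it\cM_{\beta_i}}v\bigr\|_\HS\leq\theta\|v\|_\HS\leq\theta^2.
\end{align}
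Step $i$ therefore maps the pure state $\sigma_{\beta_{i-1}}$ to within trace norm $4\theta^2$ of the pure state $\sigma_{\beta_i}$. Indeed, the two cross terms, the term quadratic in $v$, and the deficit $1-|\alpha|^2$ each contribute at most $\theta^2$. The total trace distance is at most $2K\theta^2\leq\eps/2$. Discarding the second register leaves a state within $\eps/2$ of $\rho_\beta$.

\emph{Using the estimate.} In Eq.~\eqref{eq:fourier}, replace $H_0$ by $\widetilde H$ and keep only $|n|\leq N:=\lceil\nu^{-2/3}\rceil$. Since $\|e^{it\widetilde H}-e^{itH_0}\|\leq|t|\nu$, each $(\gamma_S)_+$ changes by at most
\begin{align}
\Theta/\sqrt N+4\Theta t_N\nu=O(\Theta\nu^{1/3}).
\end{align}
The resulting Hermitian operator $\widetilde\cM_{\beta_i}$ is within $O(M^r\Theta^2\nu^{1/3})$ of $\cM_{\beta_i}$. The total evolution time is at most $2K/(\mu\theta)=O(2^km\Theta^3/\eps^2)$, and $2^km\leq M^r$. For a large enough absolute constant $C_0$, the output therefore changes by at most $\eps/4$.

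\emph{Compilation.} Each $\widetilde\cM_{\beta_i}$ is an explicit linear combination of $O(M^rN^2)$ unitaries, with coefficients of total magnitude $O(M^r\Theta^2)$. Each unitary is a product of a bounded number of monomials and evolutions under $\widetilde H$ or $\widetilde H^{\mathsf T}$. These Hamiltonians are sums of at most $M^q$ Pauli strings with coefficients at most $\Omega+1$, so product formulas implement their evolutions at polynomial cost. We now use the following result~\cite{berry}. A Hamiltonian given as a combination of $n$ unitaries, with coefficients of total magnitude $w$, can be simulated for time $t$ to error $\eps'$ with $\operatorname{poly}(n,wt,1/\eps')$ gates and controlled uses of those unitaries and their inverses. The random times can be rounded to a fine grid, and the $c_n$ computed by quadrature, at polynomial cost. Assigning total error $\eps/4$ to these approximations completes the proof.
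\end{proof}

\section{Degree growth and extrapolation}\label{app:continuous}

We use two classical inequalities of Bernstein. First, a finite sum $f(t)=\sum_\omega c_\omega e^{i\omega t}$ with real frequencies $|\omega|\leq\omega_0$ satisfies $|f'(0)|\leq\omega_0\sup_{t\in\mathbb R}|f(t)|$. Second, for every $a>0$ there is an ellipse containing $[0,1]$ in its interior, inside which every polynomial $f$ of degree at most $j$ is bounded by $e^{aj}\max_{[0,1]}|f|$. Both extend to matrix-valued functions by taking matrix elements.

\begin{proof}[Proof of Lem.~\ref{lem:growth}]
\emph{One commutator.} Fix a time, and let $V=\sum_\alpha v_\alpha$ have local strength $g>0$. We may discard terms proportional to the identity. For $X\in\cP_j$, clearly $[V,X]\in\cP_{j+2k}$. We claim that
\begin{align}
\|[V,X]\|\leq8kgj\|X\|.\label{eq:commutator}
\end{align}
Mark each term independently with probability $\|v_\alpha\|/(2kg)$. Retain a marked term if no other marked term overlaps it. The marking probabilities of the terms that overlap $v_\alpha$ sum to at most $1/2$. Hence $v_\alpha$ is retained with probability $\pi_\alpha\geq\|v_\alpha\|/(4kg)$. Thus $V$ is the expectation of $V':=\sum_{\alpha\text{ retained}}v_\alpha/\pi_\alpha$, a sum of even terms with disjoint supports and norms at most $4kg$.

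A monomial of degree at most $j$ commutes with all but at most $j$ of these terms. The function $t\mapsto e^{itV'}Xe^{-itV'}$ therefore has frequencies of magnitude at most $8kgj$, and its norm is constantly $\|X\|$. Bernstein's first inequality bounds $\|[V',X]\|$ by $8kgj\|X\|$. Averaging proves Eq.~\eqref{eq:commutator}.

\emph{One segment.} Divide the evolution into $n_0:=\lceil128k^2\lambda\rceil$ segments, each of integrated strength at most $\lambda_0:=1/(128k^2)$. Within a segment, pass to the interaction picture of $H_{\rm free}$. Gaussian conjugation preserves norms and degrees, so both facts about commutators remain valid. The $n$th Dyson term of the evolved operator $X\in\cP_j$ has degree at most $j+2kn$ and norm at most
\begin{align}
\frac{(8k\lambda_0)^n}{n!}\prod_{i=0}^{n-1}(j+2ki)\,\|X\|\leq(16k^2\lambda_0)^n2^{j+n}\|X\|=2^j4^{-n}\|X\|.
\end{align}
Keeping the terms with $n\leq j+u'$ gives an approximation of degree at most $(2k+1)(j+u')$, with error at most $e^{-u'}\|X\|$.

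\emph{Composition.} Apply this approximation in every segment with $u':=u+\lceil\log(2n_0)\rceil\leq2n_0u$. The total relative error is at most $(1+e^{-u'})^{n_0}-1\leq e^{-u}$. The final degree is at most $(2k+2)^{n_0}(j+u')$. Hence $\ell:=2n_0(2k+2)^{n_0}$ suffices. The inverse evolution has the same integrated strength, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:extrapolate}]
For $\alpha\in(0,1)$, define
\begin{align}
\varphi(z):=\frac{\log(1-\alpha z)}{\log(1-\alpha)},\qquad R:=\frac{1+\alpha}{2\alpha}>1.
\end{align}
Then $\varphi(0)=0$, $\varphi(1)=1$, and the Taylor coefficients of $\varphi$ are nonnegative. On the disc $|z|\leq R$, the number $1-\alpha z$ has positive real part and modulus in $[(1-\alpha)/2,2]$. Thus $\varphi(z)$ is within $2/|\log(1-\alpha)|$ of $[0,1]$. Choose $\alpha$, depending only on $a$, so that the image of the disc lies inside the ellipse of Bernstein's second inequality.

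Normalize $\max_{[0,1]}\|f\|=1$. The function $f\circ\varphi$ is analytic on the disc and bounded there by $e^{aj}$. By Cauchy's estimates, its Taylor polynomial of degree $J$, evaluated at $z=1$, is within $e^{aj}R^{-J}/(R-1)$ of $f(1)$. That value equals $\sum_{n\leq J}w_n^{(J)}f_n$, where $w_n^{(J)}$ is the sum of the Taylor coefficients of $\varphi^n$ up to degree $J$. These coefficients are nonnegative and their full sum is one, so $w_n^{(J)}\in[0,1]$. They are computed by multiplying truncated power series.
\end{proof}

\section{The single-copy lower bound}\label{app:lower}

\begin{proof}[Proof of Lem.~\ref{lem:hidden}]
We first show that every state $\varrho$ satisfies
\begin{align}
\sum_{|S|=2r}\Tr(\varrho\gamma_S)^2\leq(em/r)^r.\label{eq:index}
\end{align}
Bounds of this order are known~\cite{king,anschuetz}; we include a short argument. The operators $\gamma_j\otimes\gamma_j$ are commuting Hermitian involutions. For real $x$, the product $\prod_j(I+ix\gamma_j\otimes\gamma_j)$ therefore has norm $(1+x^2)^m$. The coefficient of $\gamma_S\otimes\gamma_S$ in this product is $x^{|S|}$ when $|S|$ is even, and is imaginary when $|S|$ is odd. Taking the real part of the expectation in $\varrho\otimes\varrho$ gives $\sum_{|S|\text{ even}}x^{|S|}\Tr(\varrho\gamma_S)^2\leq e^{mx^2}$. Setting $x^2=r/m$ proves Eq.~\eqref{eq:index}.

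Consider a learner that uses $N$ copies, and fix a record of outcomes with nonzero measurement effects $E_1,\ldots,E_N$. Its probability under the alternative $(S,\pm)$, divided by its probability under $\rho_*$, is $\prod_t(1\pm x_{t,S})$, where
\begin{align}
x_{t,S}:=\frac{2^{-m-1}\theta\Tr(E_t\gamma_S)}{\Tr(E_t\rho_*)},\qquad
|x_{t,S}|\leq\frac{|\Tr(E_t\gamma_S)|}{\Tr E_t}\leq1.
\end{align}
By the arithmetic--geometric mean inequality, the average over the sign is at least $\prod_t(1-x_{t,S}^2)^{1/2}\geq1-\sum_tx_{t,S}^2$. Now average over $S\in\mathcal S$, and apply Eq.~\eqref{eq:index} to each $E_t/\Tr E_t$. The averaged ratio is at least $1-N(em/r)^r/|\mathcal S|$ for every record. The total variation distance between the records under $\rho_*$ and under a random alternative is therefore at most $N(em/r)^r/|\mathcal S|$.

Every alternative has trace distance $\theta/4>2\eps$ from $\rho_*$. The learner's output thus distinguishes the two cases with probability at least $2/3$ in each, so the total variation distance is at least $1/3$. This gives the stated bound on $N$.
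\end{proof}

\end{document}
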